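\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsfonts,enumerate}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\binf}{\boldsymbol{\infty}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title[Hidden regular variation for many risks]
{Hidden regular variation for many risks: Constraints and Constructions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A random vector can have a different {\it hidden regular variation} on each
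cone $\E^{(l)}$ of points with at least $l$ positive components. In a fixed
dimension, the tail indices and hidden spectral measures of these cones are
unrelated, except that the indices do not decrease. We determine what remains
possible when the number of risks is large. For an infinite exchangeable
sequence, the indices must be concave in $l$, each limit measure must be a
mixture of product measures, and there is no other restriction. We also solve
the problem with prescribed scaling functions, where the cones become linked by
a moment problem. For arbitrary vectors of dimension $t^\delta$ at threshold
$t$, the two restrictions apply exactly from the first cone at which the index
increases by less than $\delta$.
\vskip 0.2cm
{\it Keywords}: Hidden regular variation; exchangeability; spectral measure;
moment problem; high dimension.
\end{abstract}

\maketitle

\section{Introduction}

Joint extremes of heavy-tailed risks are described by regular variation on
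cones. A random vector $\bZ$ is regularly varying on a cone
$\mathbb{C}\subset[0,\infty]^d$ if
\begin{equation}\label{rv}
tP\left[\frac{\bZ}{b(t)}\in\cdot\right]\stackrel{v}{\rightarrow}\nu(\cdot)
\end{equation}
on $\mathbb{C}$, for some scaling function $b(t)\uparrow\infty$ and some
non-zero Radon measure $\nu$. When $\nu$ vanishes on a sub-cone, a second
relation of the form \eqref{rv} may hold there with a scaling function of
smaller order. This is {\it hidden regular variation} (HRV). It was introduced
by Resnick \cite{R02}, building on the work of Ledford and Tawn \cite{LT}.

Mitra and Resnick \cite{MR} look for HRV successively on the cones
$$\E^{(l)}=\{\bx\in[0,\infty]^d:\text{at least $l$ components of $\bx$ are
positive}\},\qquad 1\le l\le d.$$
Each cone carries an index $\alpha^{(l)}$, a limit measure $\nu^{(l)}$ and a
hidden spectral measure $S^{(l)}$. Their examples show that the cones have
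little to do with each other. HRV can be absent on $\E^{(2)}$ and present on
$\E^{(3)}$. The measure $\nu^{(l)}$ can charge the lines through $\binf$ for
one $l$ and not for another. Finiteness of $\nu^{(l)}(\{\|\bx\|>1\})$ can be
chosen separately for each $l$.

Each of these examples is built in one fixed dimension. A model for a portfolio
of similar risks, however, should continue to make sense when further risks are
added. We therefore ask: {\it which sequences $(\alpha^{(l)},S^{(l)})$,
$l\ge1$, are possible when the number of risks is unlimited, or merely large?}

No fixed dimension, however large, imposes any restriction beyond monotonicity
of the indices. For an infinite exchangeable sequence there are exactly two
restrictions (Theorem \ref{main}). The sequence
$0,\alpha^{(1)},\alpha^{(2)},\dots$ is concave, and on each $l$-dimensional
face $\nu^{(l)}$ is a mixture of product measures. One consequence is that
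$S^{(l)}$ has a tail no heavier than a Pareto tail of index $\alpha^{(l)}/l$.
So the absence of mass on lines through $\binf$, which is a standing assumption
in \cite[Section 4]{MR}, is automatic.

If the scaling functions are prescribed too, the cones are no longer separate.
We give a necessary and sufficient condition for arbitrary regularly varying
scaling functions (Theorem \ref{scaling}). It shows, for example, that a single
asymptotic relation between the tails of three consecutive order statistics
determines three hidden spectral measures.

We then drop exchangeability and locate the transition between fixed and
infinite dimension (Theorem \ref{growing}). If there are $t^\delta$ risks at
threshold $t$, and joint tails are averaged over the choice of components, the
two restrictions hold from the first $l$ with
$\alpha^{(l)}-\alpha^{(l-1)}<\delta$ onwards. Nothing is required of the
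earlier cones.

The closest earlier work is of three kinds. First, Maulik and Resnick
\cite{MaR} and Das and Resnick \cite{DR} construct vectors with a given hidden
limit measure in fixed dimension. The whole sequence of hidden limits is
computed for iid sequences in \cite{LRR}, and the indices are computed for
Gaussian and Archimedean families in \cite{HJ,DF}. Second, Mai \cite{Mai}
describes all exchangeable max-stable sequences, which answers our question for
the non-hidden measure $\nu^{(1)}$; see also \cite{BMS,MaiS}. That description
says nothing about the later cones when asymptotic independence holds. Third,
necessity of concavity is the classical log-convexity of moments, and
inequalities of this type for exchangeable variables are old \cite{Sh}. For
finitely many moments of one $[0,1]$-valued variable, convexity and
monotonicity are known to be the only constraints on a logarithmic scale
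\cite[Theorem 4.2]{BRSVY}. Our problem requires measures in place of numbers,
exact asymptotics in place of exponents, and one sequence that works for all
thresholds and all cones. We have not found it in the literature.

\subsection{Outline}
Section \ref{notation} fixes notation. Section \ref{ladders} restates the
problem without reference to the dimension and treats fixed $d$. Section
\ref{exch} gives the two characterizations for exchangeable sequences, and
Section \ref{conseq} applies them to the hidden spectral measure. Growing
dimension is treated in Section \ref{grow}, and Section \ref{concl} has
concluding remarks. The two longer proofs are in the appendices.

\subsection{Notation}\label{notation}

\subsubsection{{\bf Vectors and cones}}
We write $\bx=(x^1,\dots,x^d)$, and $x^{(l)}$ for the $l$-th largest component.
Operations and inequalities on vectors are componentwise. Put
$\D_l=(0,\infty]^l$ and $(n)_l=n(n-1)\cdots(n-l+1)$. The Radon measures on a
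space $\mathbb{F}$ form $M_+(\mathbb{F})$, and the non-negative continuous
functions with compact support form $C_K^+(\mathbb{F})$. The unit mass at $x$
is $\epsilon_x$.

\subsubsection{{\bf Regular variation}}
The class of regularly varying functions of index $\beta$ is $RV_\beta$. Such a
function tends to $0$ if $\beta<0$ and to $\infty$ if $\beta>0$. For
$c\in RV_{-\alpha}$ with $\alpha>0$, the convergence $c(ty)/c(t)\to y^{-\alpha}$
is locally uniform, and Potter's bound gives
\begin{equation}\label{potter}
c(z')\le 2(z'/z)^{-\alpha/2}c(z)\qquad\text{for $z'\ge z$ and $z$ large};
\end{equation}
see \cite[Section 1.5]{BGT}.

A {\it level measure} of order $l$ and index $\alpha>0$ is a permutation
invariant $\mu\in M_+(\D_l)$ with $\mu(s\,\cdot)=s^{-\alpha}\mu(\cdot)$ for
$s>0$ and $\mu((\mathbf 1,\binf])=1$. Its survival function and its spectral
measure $S$, a probability on $\{\boldsymbol\theta\in\D_l:\theta^{(l)}=1\}$,
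are related as in \cite[Proposition 3.1]{MR}:
$$K(\bx):=\mu((\bx,\binf])=\int\bigwedge_{i=1}^l(\theta^i/x^i)^{\alpha}\,
S(d\boldsymbol\theta),\qquad \bx\in(0,\infty)^l .$$
By homogeneity $\mu$ does not charge the sets $\{x^i=y\}$, $y<\infty$. So vague
convergence to $\mu$ is the same as pointwise convergence of survival functions
to $K$.

\subsubsection{{\bf Mixtures of products}}
Let $\M=M_+((0,\infty])$. For $\eta\in\M$ put $\bar\eta(y)=\eta((y,\infty])$
and $\bar\eta^{\otimes l}(\bx)=\prod_{i=1}^l\bar\eta(x^i)$. We call
$\mu\in M_+(\D_l)$ a {\it mixture of products} if
$$\mu=\int\eta^{\otimes l}\,\Lambda(d\eta)$$
for a measure $\Lambda$ on $\M$. Mixing measures are $\sigma$-finite and may be
infinite or zero.

By de Finetti's theorem \cite[Theorem 1.1]{K}, a $[0,\infty)$-valued sequence
$(Z^i)_{i\ge1}$ is exchangeable iff it is conditionally iid given a random
survival function $G$. Then
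\begin{equation}\label{definetti}
P[Z^1>z^1,\dots,Z^l>z^l]=E\prod_{i=1}^lG(z^i).
\end{equation}

\section{Ladders of hidden regular variation}\label{ladders}

\subsection{Removing the dimension}
A {\it ladder} is a sequence $(c_l,\mu_l)_{l\ge1}$, where $\mu_l$ is a level
measure of order $l$ and index $\alpha_l$, and $c_l\in RV_{-\alpha_l}$. We
write $K_l$ and $S_l$ for the survival function and spectral measure of
$\mu_l$. Set $c_0=1$, $\alpha_0=0$ and
$$r_l(t)=\frac{c_{l+1}(t)}{c_l(t)}\quad(l\ge0),\qquad
\rho_l(t)=\frac{r_l(t)}{r_{l-1}(t)}=\frac{c_{l-1}(t)c_{l+1}(t)}{c_l(t)^2}
\quad(l\ge1).$$
The ladder is {\it hidden} if $r_l(t)\to0$ for every $l$. An exchangeable
vector or sequence {\it realizes level} $l$ if
\begin{equation}\label{realize}
\frac{P[Z^1>tx^1,\dots,Z^l>tx^l]}{c_l(t)}\to K_l(\bx),\qquad
\bx\in(0,\infty)^l .
\end{equation}
A sequence {\it realizes the ladder} if it realizes every level.

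\begin{lem}\label{reduction}
An exchangeable vector $\bZ$ in $[0,\infty)^d$ is regularly varying on
$\E^{(1)}$ and has HRV on each of $\E^{(2)},\dots,\E^{(d)}$ iff it realizes the
first $d$ levels of a hidden ladder. In that case $\alpha^{(l)}=\alpha_l$. If
the scaling function satisfies $t\binom dl c_l(b^{(l)}(t))\to1$, then
$\nu^{(l)}$ and $S^{(l)}$ are the averages of the copies of $\mu_l$ and $S_l$
on the $\binom dl$ coordinate faces of dimension $l$.
\end{lem}

\begin{proof}
Put $\pi_l(t)=P[Z^1\wedge\dots\wedge Z^l>t]$, so that
\begin{equation}\label{sandwich}
\pi_l(t)\le P[Z^{(l)}>t]\le\tbinom dl\pi_l(t).
\end{equation}
Suppose the first $d$ levels of a hidden ladder are realized. Take
$h\in C_K^+(\E^{(l)})$ supported in $\{x^{(l)}>s\}$, and $0<\eps<s$. Let
$\bZ_I$ be $\bZ$ with the components outside $I$ replaced by zero. The event
that more than $l$ components exceed $\eps t$ has probability $o(c_l(t))$. Off
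this event,
$$\Big|h(\bZ/t)-\sum_{|I|=l}h(\bZ_I/t)\Big|\le\omega(\eps)1_{[Z^{(l)}>st]},$$
where $\omega(\eps)\to0$ as $\eps\to0$ by uniform continuity. Hence
$Eh(\bZ/t)=\sum_IEh(\bZ_I/t)+o(c_l(t))$. This gives regular variation on
$\E^{(l)}$ with the stated limit.

Conversely, a function in $C_K^+(\D_l)$ of the first $l$ coordinates belongs to
$C_K^+(\E^{(l)})$. So regular variation on $\E^{(l)}$ makes
$P[(Z^1,\dots,Z^l)/t\in\cdot]/P[Z^{(l)}>t]$ converge vaguely to a symmetric
homogeneous measure, which is non-zero by \eqref{sandwich}. Thus
\eqref{realize} holds with $c_l=\pi_l$. In both directions, \eqref{sandwich}
shows that $b^{(l)}/b^{(l+1)}\to\infty$ iff $\pi_{l+1}=o(\pi_l)$.
\end{proof}

\subsection{Fixed dimension}
The next construction is the mixture method of \cite{MaR} and
\cite[Example 5.4]{MR}, with a truncation that accommodates arbitrary spectral
measures.

\begin{prop}\label{fixed}
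For every hidden ladder and every $d$, some exchangeable vector in
$[0,\infty)^d$ realizes the first $d$ levels.
\end{prop}

\begin{proof}
Let $a(t)\ge1$ increase to $\infty$ so slowly that $t/a(t)\to\infty$ and
$c_l(t/a(t))=o(c_{l-1}(t))$ for $l\le d$. Take independent $R_l>0$ and
$\boldsymbol\Theta_l$, where $P[R_l>t]\sim d\binom dlc_l(t)$ and
$\boldsymbol\Theta_l$ has law $S_l$. Put
$\bY_l=R_l(\boldsymbol\Theta_l\wedge a(R_l))$. For fixed $\bx$ and large $t$,
the events $[\bY_l>t\bx]$ and $[R_l\boldsymbol\Theta_l>t\bx]$ coincide, since
both force $R_l>tx^{(l)}$. So $P[\bY_l>t\bx]\sim K_l(\bx)P[R_l>t]$. Also
$$P[Y_l^{(1)}>t]\le P[R_l>t/a(t)]=o(c_j(t)),\qquad j<l .$$
Choose $l$ uniformly in $\{1,\dots,d\}$, place $\bY_l$ on a uniformly chosen
set of $l$ coordinates, and put zero elsewhere. In \eqref{realize} at level
$j$, the choice $l=j$ gives the required limit, the choices $l<j$ give zero,
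and the choices $l>j$ are negligible.
\end{proof}

\section{Exchangeable sequences}\label{exch}

\subsection{The possible indices and limit measures}

\begin{thm}\label{main}
For each $l\ge1$, let $\mu_l$ be a level measure of order $l$ and index
$\alpha_l$. The following statements are equivalent:
\begin{enumerate}
\item The $\mu_l$ are the measures of a ladder realized by an exchangeable
sequence.
\item The $\mu_l$ are the measures of a hidden ladder realized by an
exchangeable sequence.
\item For every $l\ge1$, $\alpha_{l+1}-\alpha_l\le\alpha_l-\alpha_{l-1}$ and
$\mu_l$ is a mixture of products.
\end{enumerate}
\end{thm}

The proof is at the end of Section \ref{prescribed}. By Lemma \ref{reduction},
(2) says that for every $d$ the vector $(Z^1,\dots,Z^d)$ has HRV on all the
cones, with the given indices and hidden spectral measures.

\subsection{Two lemmas}
For $\eta\in\M$ put
$$\|\eta\|=\int_0^\infty\bar\eta(y)e^{-y-1/y}\,dy,\qquad
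B=\{\eta\in\M:\|\eta\|\le1\}.$$
For each $y$, $\bar\eta(y)$ is bounded on $B$, and $B$ is closed by Fatou's
lemma. So $B$ is compact and metrizable in the vague topology. For
$h\in C_K^+(\D_l)$, the map $\eta\mapsto\eta^{\otimes l}(h)$ is continuous. The
first lemma adapts the usual proof that completely positive matrices form a
closed cone.

\begin{lem}\label{closed}
Let $\mu$ be a level measure of order $l$ and index $\alpha$. If
$\int\bar\eta^{\otimes l}(\bx)\Lambda_n(d\eta)\to K(\bx)$ for all $\bx$, then
$\mu$ is a mixture of products.
\end{lem}

\begin{proof}
Monotone functions with a continuous limit converge locally uniformly. So if
$T_n\to\infty$ slowly enough, then for large $n$
\begin{equation}\label{diagbound}
\int\bar\eta(y)^l\Lambda_n(d\eta)\le2(y\wedge1)^{-\alpha}
\end{equation}
for $y\ge1/T_n$. Replace each $\eta$ by its restriction to $(1/T_n,\infty]$.
The limit is unchanged, and \eqref{diagbound} now holds for all $y>0$. By
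Minkowski's integral inequality, $\int\|\eta\|^l\,d\Lambda_n$ is bounded. The
images $\lambda_n$ of $\|\eta\|^l\Lambda_n(d\eta)$ under
$\eta\mapsto\eta/\|\eta\|$ therefore have a weak limit point $\lambda$ on $B$.
For $h\in C_K^+(\D_l)$ we get
$\mu(h)=\lim_n\int\eta^{\otimes l}(h)\,d\lambda_n
=\int\eta^{\otimes l}(h)\,d\lambda$.
\end{proof}

The second lemma says that a ladder can be realized as soon as it can be
approximated near each large threshold separately. The approximations at
different thresholds need not be consistent with each other.

\begin{lem}\label{glue}
Let a ladder be given. Suppose that for all $L\ge1$, $T>1$ and $\eps>0$, and
all sufficiently large $t$, there is a random non-increasing right-continuous
function $G:(0,\infty)\to[0,1]$ with
\begin{equation}\label{local}
\Big|\frac{E\prod_{i=1}^lG(tx^i)}{c_l(t)}-K_l(\bx)\Big|\le\eps,\qquad
1\le l\le L,\quad\bx\in[1/T,T]^l .
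\end{equation}
Then some exchangeable sequence realizes the ladder.
\end{lem}

\begin{proof}See Appendix \ref{appA}.\end{proof}

\subsection{Prescribed scaling functions}\label{prescribed}
A {\it profile} of a ladder is a limit point $(\rho_l)_{l\ge1}$ of
$(\rho_l(t))_{l\ge1}$ as $t\to\infty$, in the compact space
$[0,\infty]^{\mathbb N}$. Given a profile with all $\rho_l\ge1$, we divide the
levels as follows.
\begin{enumerate}[(i)]
\item A {\it corner} is a level $l\ge1$ with $\rho_l=\infty$.
\item A {\it segment} is a set $\sigma=\{a,\dots,b\}$, where $a$ is $0$ or a
corner and $b$ is the next corner. If there is no next corner, then $b=\infty$
and $\sigma=\{a,a+1,\dots\}$. Define constants $\kappa^\sigma_l\ge1$,
$l\in\sigma$, by
$$\kappa_a^\sigma=\kappa_{a+1}^\sigma=1,\qquad
\kappa_{l-1}^\sigma\kappa_{l+1}^\sigma=\rho_l(\kappa_l^\sigma)^2\quad(a<l<b).$$
\item A {\it block} is a segment, or a singleton $\sigma=\{l\}$ with $l$ a
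corner. For a singleton put $\kappa_l^\sigma=1$.
\end{enumerate}
A corner lies in three blocks. Every other level lies in one.

\begin{thm}\label{scaling}
A ladder is realized by an exchangeable sequence iff the following two
conditions hold.
\begin{enumerate}
\item For every $l\ge1$, $\limsup_{t\to\infty}r_l(t)\le1$ and
$\liminf_{t\to\infty}\rho_l(t)\ge1$.
\item For every profile there are measures $\Lambda_\sigma$ on $\M$, one for
each block, such that
\begin{equation}\label{moment}
\mu_l=\sum_{\sigma\ni l}\frac1{\kappa_l^\sigma}\int\eta^{\otimes l}\,
\Lambda_\sigma(d\eta),\qquad l\ge1,
\end{equation}
and $\Lambda_\sigma(\M)\le1$ for the segment containing $0$.
\end{enumerate}
\end{thm}

\begin{proof}See Appendix \ref{appB}.\end{proof}

\begin{rem}\mbox{}
\begin{enumerate}[(i)]
\item Each block corresponds to one order of magnitude of the conditional
exceedance probability $G(t)$. The levels inside a segment are all produced by
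the same order of magnitude, so they are moments of a single measure. A corner
also collects the orders of magnitude between those of its two segments.
\item If the indices are strictly concave, every level is a corner. Then any
mixtures of products $\mu_l$ and any $c_l\in RV_{-\alpha_l}$ are realized.
\item Condition (2) restricts the $c_l$ as well as the $\mu_l$. At a corner
$l\ge2$, the Cauchy--Schwarz inequality shows that the two segments contribute
at least $1/\rho_{l-1}$ and $1/\rho_{l+1}$ to $K_l(\mathbf 1)=1$. Hence
$1/\rho_{l-1}+1/\rho_{l+1}\le1$.
\end{enumerate}
\end{rem}

\begin{proof}[Proof of Theorem \ref{main}]
Clearly (2) implies (1). Under (1), each $\mu_l$ is a mixture of products by
\eqref{moment}. Since $\liminf\rho_l(t)\ge1$, the index
$2\alpha_l-\alpha_{l-1}-\alpha_{l+1}$ of $\rho_l(\cdot)$ is non-negative. This
is (3).

Assume (3) and put
\begin{equation}\label{logs}
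c_l(t)=t^{-\alpha_l}(\log t)^{-\sqrt l}.
\end{equation}
A non-negative concave sequence is non-decreasing, and $\sqrt l$ is strictly
increasing and strictly concave. So $r_l(t)\to0$ and $\rho_l(t)\to\infty$. The
ladder is hidden, and in its only profile every $l\ge1$ is a corner. Take
$\Lambda_\sigma=0$ for the segments, and let $\Lambda_{\{l\}}$ be a mixing
measure of $\mu_l$. Theorem \ref{scaling} gives (2).
\end{proof}

\subsection{Examples}

\begin{ex}
The Gaussian copula with common correlation $\varrho\in(0,1)$ and Pareto(1)
marginals has $\alpha_l=l/(1+(l-1)\varrho)$; see \cite{HJ,DF}. These indices
are strictly concave. So the same indices are compatible with any sequence of
level measures that have these indices and are mixtures of products.
\end{ex}

\begin{ex}\label{MO}
Let $Z^i=X_0\wedge X_i$, where $X_0$ is Pareto($\beta$), the other $X_i$ are
Pareto($\gamma$), and all are independent. Then $c_l(t)=t^{-\beta-l\gamma}$ and
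\begin{equation}\label{MOform}
K_l(\bx)=\big(x^{(1)}\big)^{-\beta}\prod_{i=1}^l(x^i)^{-\gamma}.
\end{equation}
Concavity gives $\alpha_l\le\alpha_1+(l-1)(\alpha_2-\alpha_1)$ for every
realized ladder, so pairs limit how light the higher joint tails can be. This
example attains the bound.
\end{ex}

\begin{ex}
In \cite[Example 2.3]{MR}, HRV holds on $\E^{(3)}$ without asymptotic
independence. This cannot happen in an exchangeable sequence. There
$\pi_l=EG(t)^l$, so $\pi_2/\pi_1\le\pi_l/\pi_{l-1}$ for $l\ge2$, and HRV on
$\E^{(l)}$ makes the right side tend to zero by \eqref{sandwich}.
\end{ex}

\section{Consequences for the hidden spectral measure}\label{conseq}

In this section we assume that an exchangeable sequence realizes the ladder.

\subsection{Lines through $\binf$}

\begin{cor}\label{tail}
For $l\ge2$, $\bx\in(0,\infty)^l$ and $y>1$,
$$K_l(\bx)\le\prod_{i=1}^l(x^i)^{-\alpha_l/l},\qquad
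S_l(\{\theta^{(1)}\ge y\})\le l\,y^{-\alpha_l/l}.$$
In particular, $\mu_l$ does not charge the lines through $\binf$.
\end{cor}

\begin{proof}
A mixing measure of $\mu_l$ satisfies
$\int\bar\eta(y)^l\,d\Lambda=y^{-\alpha_l}$, so the first bound is H\"older's
inequality. The second follows from
$S_l(\{\theta^{(1)}\ge y\})\le\mu_l(\{x^{(l)}>1,\,x^{(1)}>y\})
\le lK_l(y,1,\dots,1)$.
\end{proof}

\begin{ex}
Neither bound can be improved. The first is an equality for the product
measure. For the second, fix $y>1$, put $s=y^{-\alpha_l/l}$, and let
$\eta_u=\sum_{k\in\mathbb Z}s^{k+u}\epsilon_{y^{k+u}}$. After normalization,
$\int_0^1\eta_u^{\otimes l}\,du$ is a level measure of index $\alpha_l$, and by
Theorem \ref{main} it occurs in an exchangeable sequence. Its spectral measure
gives the point $(y^{k_1},\dots,y^{k_l})$, where $\wedge_ik_i=0$, a mass
proportional to $s^{k_1+\dots+k_l}$. Hence
$$S_l(\{\theta^{(1)}\ge y\})=1-\frac{(1-s)^l}{1-s^l}\sim ls\qquad(y\to\infty).$$
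\end{ex}

\begin{rem}
For $l=2$, let $W$ have the law of $\log(\theta^1/\theta^2)$ under $S_2$, and
put $\lambda(dw)=e^{\alpha_2|w|/2}P[W\in dw]$. Multiply $\mu_2$ by
$(x^1x^2)^{\alpha_2/2}$ and pass to $u^i=\log x^i$. Both steps preserve product
form, and the result is $\alpha_2\,du^2\,\lambda(dw)$ with $w=u^1-u^2$. So
$\lambda$ must be a positive definite measure. In the other direction, as in
P\'olya's criterion, a level measure is a mixture of products if $\lambda$ has
an even density which is convex and non-increasing on $(0,\infty)$. Indeed,
such a density is a constant plus a mixture of the functions
$(v-|u^1-u^2|)_+=\int1_{[a,a+v]}(u^1)1_{[a,a+v]}(u^2)\,da$.
\end{rem}

\subsection{When one-dimensional tails determine the spectral measure}
For a hidden ladder and fixed $d$, Lemma \ref{reduction} gives
$c_l(t)\sim P[Z^{(l)}>t]/\binom dl$. So the hypothesis of the next result
concerns only the tails of three order statistics.

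\begin{cor}\label{rigid}
Suppose $\liminf_{t\to\infty}\rho_l(t)=1$ for some $l\ge1$. Put
$\gamma=\alpha_{l+1}-\alpha_l$ and $\beta=\alpha_l-l\gamma$. Then $K_j$ has the
form \eqref{MOform} for all $j\ge1$ in $\{l-1,l,l+1\}$.
\end{cor}

\begin{proof}
Take a profile with $\rho_l=1$, and let $\sigma$ be the segment containing
$l-1,l,l+1$. The function $\rho_l(\cdot)$ has index zero. So for these three
$j$ we have $\alpha_j=\beta+j\gamma$, and $\kappa_j^\sigma=pq^j$ for some
constants $p,q>0$. By condition (2) of Theorem \ref{scaling},
$$\int_{\bar\eta(y)>0}\bar\eta(y)^j\,d\Lambda_\sigma\le pq^jy^{-\beta-j\gamma},$$
with equality for $j=l$. Expanding the square gives
$$\int_{\bar\eta(y)>0}\bar\eta(y)^{l-1}\big(\bar\eta(y)-qy^{-\gamma}\big)^2\,
d\Lambda_\sigma\le0 .$$
Thus almost every $\eta$ has $\bar\eta(y)\in\{0,qy^{-\gamma}\}$ for all
rational $y$, and so $\bar\eta(y)=qy^{-\gamma}1_{[y<R]}$ for some
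$R=R(\eta)\in[0,\infty]$. Equality for $j=l$ gives
$\Lambda_\sigma(R>y)=py^{-\beta}$. Hence the term of $\sigma$ in \eqref{moment}
has survival function \eqref{MOform} at each of the three levels. It agrees
with $K_j$ at every point $(y,\dots,y)$, so any other terms vanish.
\end{proof}

\subsection{Finiteness of $\nu^{(l)}(\{\|\bx\|>1\})$}
The level measure on the diagonal gives this set finite mass, and for $l\ge2$
the product measure gives it infinite mass. Both are mixtures of products. So
by Theorem \ref{main}, finiteness can still be chosen cone by cone, as in
\cite[Example 5.4]{MR}. The choice disappears when joint exceedances have the
same order of probability as under independence.

\begin{cor}
If $l\ge2$ and $\liminf_{t\to\infty}c_l(t)/c_1(t)^l<\infty$, then
$\mu_l(\{\|\bx\|>1\})=\infty$.
\end{cor}

\begin{proof}
We have $c_l/c_1^l=\prod_{j=1}^{l-1}\rho_j(t)^{l-j}$. So $\alpha_l=l\alpha_1$,
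and some profile has no corner below $l$. Its first segment $\sigma$ contains
$l$, and $\Lambda_\sigma(\M)\le1$. By \eqref{moment}, the functions
$g_y(\eta)=y^{\alpha_1}\bar\eta(y)$ satisfy $\int g_y\,d\Lambda_\sigma=1$ and
$\int g_y^l\,d\Lambda_\sigma\le\kappa_l^\sigma$. In particular they are
uniformly integrable.

Suppose the mass is finite. By homogeneity and \eqref{moment},
$\int\bar\eta(y)\bar\eta(0+)^{l-1}\,d\Lambda_\sigma<\infty$ for every $y>0$.
Then $\bar\eta(0+)<\infty$ almost everywhere, so $g_y\to0$ almost everywhere as
$y\downarrow0$. This contradicts $\int g_y\,d\Lambda_\sigma=1$.
\end{proof}

\section{Dimension growing with the threshold}\label{grow}

\subsection{Where the constraints begin}
Fix $\delta>0$. For each $t$, let $\bZ_t$ be any random vector in
$[0,\infty)^d$, where $d=d(t)=\lceil t^\delta\rceil$. Consider the averaged
joint tails
$$\bar F_{l,t}(\bz)=\frac1{(d)_l}\sum_{i_1,\dots,i_l\ \mathrm{distinct}}
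P[Z_t^{i_1}>z^1,\dots,Z_t^{i_l}>z^l].$$
For equal thresholds, $\binom dl\bar F_{l,t}$ is the $l$-th term of the
inclusion-exclusion formula used in \cite[Section 6.1]{MR}. We say that the
family $(\bZ_t)$ {\it displays} a ladder if
$\bar F_{l,t}(t\bx)/c_l(t)\to K_l(\bx)$ for all $l$ and $\bx$. Put
$$\gamma_l=\alpha_l-\alpha_{l-1},\qquad
m=\inf\{l\ge1:\gamma_l<\delta\}\in\{1,2,\dots,\infty\}.$$

\begin{thm}\label{growing}
For each $l\ge1$, let $\mu_l$ be a level measure of order $l$ and index
$\alpha_l$. The following statements are equivalent:
\begin{enumerate}
\item The $\mu_l$ are the measures of a ladder displayed by some family
$(\bZ_t)$.
\item For every $l\ge m$, $\gamma_{l+1}\le\gamma_l$ and $\mu_l$ is a mixture of
products.
\end{enumerate}
In (1), the ladder can be taken hidden and the vectors exchangeable.
\end{thm}

\begin{rem}
Step 1 below compares sampling with and without replacement, as do Diaconis and
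Freedman \cite{DiF}. Their bound is an absolute error of order $1/d$, which is
informative here only if $d\,c_l(t)\to\infty$. The theorem shows that the
critical dimension is the smaller quantity $c_{l-1}(t)/c_l(t)$.
\end{rem}

\begin{proof}[Proof of Theorem \ref{growing}]
{\bf Step 1:} Assume (1). By induction it is enough to prove the two assertions
of (2) for an $l$ with $\gamma_l<\delta$. For such an $l$ we have
$d\,r_{l-1}(t)\to\infty$.

Let $N=\sum_i\epsilon_{Z_t^i/t}$, restricted to $(0,\infty]$. Let $N_l(\bx)$ be
the number of $l$-tuples of distinct indices with $Z_t^{i_j}>tx^j$ for all $j$,
so that $EN_l(\bx)=(d)_l\bar F_{l,t}(t\bx)$. Fix $T\ge1$ and put
$M=\bar N(1/T)$. For $\bx\in[1/T,\infty)^l$, counting tuples with a repeated
index gives
$$0\le\bar N^{\otimes l}(\bx)1_{[M\ge l]}-N_l(\bx)
\le\tbinom l2M^{l-1}1_{[M\ge l]}\le\tbinom l2\,l^{\,l-1}(M)_{l-1}.$$
Now $E(M)_{l-1}\sim d^{l-1}c_{l-1}(t)T^{\alpha_{l-1}}=o(d^lc_l(t))$. Letting
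$T=T(t)\to\infty$ slowly enough, we obtain
$$\frac{E\big[\bar N^{\otimes l}(\bx)1_{[M\ge l]}\big]}{(d)_l\,c_l(t)}\to
K_l(\bx)\qquad\text{for all }\bx .$$
By Lemma \ref{closed}, $\mu_l$ is a mixture of products.

Next take $T=1$. Since $(M)_{l-1}(M-l+1)^2=(M)_{l+1}+(M)_l$, the
Cauchy--Schwarz inequality gives
$$\big(E(M)_l\big)^2\le E(M)_{l-1}\cdot\big(E(M)_{l+1}+E(M)_l\big).$$
That is, $(1+o(1))\,d\,r_{l-1}\le(1+o(1))\,d\,r_l+1$. Hence
$\liminf\rho_l(t)\ge1$, and so $\gamma_{l+1}\le\gamma_l$.

{\bf Step 2:} Assume (2) and define $c_l$ by \eqref{logs}. All $\gamma_l$ are
non-negative, since otherwise $\alpha_l\to-\infty$. So the ladder is hidden.
Moreover,
\begin{equation}\label{ranges}
d\,r_i\to0\quad(i\le m-2),\qquad d\,r_{m-1}\to\infty,\qquad
\rho_i(t)\to\infty\quad(i\ge m),
\end{equation}
where only the first statement applies if $m=\infty$.

Fix $L$, $T$ and $\eps$. We construct, for large $t$, an exchangeable vector
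with $|\bar F_{j,t}(t\bx)/c_j-K_j(\bx)|\le2\eps$ for $j\le L$ and
$\bx\in[1/T,T]^j$. Letting $L$, $T$ and $1/\eps$ increase slowly with $t$ then
gives (1). The vector is a mixture with one component for each $l\le L$, and
the remaining probability is placed at $\mathbf 0$. We check that component $l$
contributes $c_lK_l$ to level $l$, up to an error $\eps c_l$, and uniformly
$o(c_j)$ to each level $j\ne l$. The case $j=0$ says that its probability tends
to zero, so the mixture is well defined.

Let $l<m$. The component has probability $\binom dlc_lT^{\alpha_l}$. Draw $\bY$
from $\mu_l$ conditioned on $(1/T,\infty]^l$. Place $t(\bY\wedge2T)$ on a
uniformly chosen set of $l$ coordinates, and zero elsewhere. The contribution
is exactly $c_lK_l$ at level $l$, and zero at higher levels. At a level $j<l$
it is $O(d^{l-j}c_l)$, and $d^{l-j}c_l/c_j=\prod_{i=j}^{l-1}d\,r_i\to0$.

Let $l\ge m$, and let $\Lambda$ be a mixing measure of $\mu_l$. Put
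$A=\{\eta:1/v\le\bar\eta(1/T)\le v\}$, with $v$ so large that
$\int_{A^c}\bar\eta(1/T)^l\,d\Lambda\le\eps$. By Markov's inequality,
$\Lambda(A)<\infty$. Put $q=(r_{l-1}r_l)^{1/2}\to0$ and $p=c_l/q^l$. The
component has probability $p\Lambda(A)$. Draw $\eta$ from $\Lambda$ conditioned
on $A$, and then draw iid coordinates with survival function
$$G(ty)=q\,\bar\eta(y\vee T^{-1})1_{[y<2T]}.$$
The contribution at level $j$ is $pq^j\int_A\bar\eta^{\otimes j}(\bx)\,d\Lambda$.
For $j=l$ this is within $\eps c_l$ of $c_lK_l(\bx)$. By \eqref{ranges},
$r_i/q\to0$ for $i<l$ and $r_i/q\to\infty$ for $i\ge l$. Hence $pq^j=o(c_j)$
for $j\ne l$, while the integral is at most $v^j\Lambda(A)$.
\end{proof}

\subsection{Detection by order statistics}
The method of \cite{MR} reads level $l$ from the tail of the $l$-th largest
component. The same number $m$ limits the approximation behind this method.

\begin{cor}
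Suppose $(\bZ_t)$ displays a ladder, and let $y>0$. Then
$$\frac{P[Z_t^{(l)}>ty]}{\binom dlc_l(t)}\to
\begin{cases}y^{-\alpha_l},&\text{if }\gamma_{l+1}>\delta,\\
0,&\text{if }l\ge m.\end{cases}$$
\end{cor}

\begin{proof}
Let $M$ be the number of components exceeding $ty$. Then
$$\tbinom Ml-l\tbinom M{l+1}\le1_{[M\ge l]}\le\tbinom Ml\wedge\tbinom M{l-1},
\qquad E\tbinom Mj\sim\tbinom djc_j(t)y^{-\alpha_j}.$$
In the first case $d\,r_l\to0$. In the second, $\gamma_l<\delta$ by Theorem
\ref{growing}, so $d\,r_{l-1}\to\infty$.
\end{proof}

\section{Concluding remarks}\label{concl}

Estimating $\alpha^{(l)}$ and $S^{(l)}$ separately on each cone can produce a
model that is valid in the observed dimension but belongs to no exchangeable
sequence. Theorem \ref{main} identifies the parameter space to use when such
extendibility is wanted. We have not studied estimators constrained to this
space, or tests of the constraints.

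We have used the same scaling for all components, which is natural under
exchangeability. Portfolios made of several exchangeable groups would need a
ladder indexed by vectors of counts.

In Theorem \ref{growing} the slowly varying factors are left free. We have not
found the analogue of Theorem \ref{scaling} for growing dimension. In the
boundary case where $d\,r_l(t)$ has a finite positive limit, factorial moment
measures of point processes should replace mixtures of products.

\begin{thebibliography}{99}

\bibitem{BGT} N.~H. Bingham, C.~M. Goldie and J.~L. Teugels.
{\it Regular Variation}. Cambridge University Press, 1987.

\bibitem{BRSVY} G.~Blekherman, F.~Rinc\'on, R.~Sinn, C.~Vinzant and J.~Yu.
Moments, sums of squares, and tropicalization. arXiv:2203.06291.

\bibitem{BMS} F.~Br\"uck, J.-F. Mai and M.~Scherer. Exchangeable min-id
sequences: characterization, exponent measures and non-decreasing id-processes.
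arXiv:2010.03279.

\bibitem{DF} B.~Das and V.~Fasen-Hartmann. Asymptotic independence in higher
dimensions and its implications on risk management. arXiv:2406.19186.

\bibitem{DR} B.~Das and S.~I. Resnick. Models with hidden regular variation:
generation and detection. {\it Stochastic Systems}, 5:195--238, 2015.

\bibitem{DiF} P.~Diaconis and D.~Freedman. Finite exchangeable sequences.
{\it Ann. Probab.}, 8:745--764, 1980.

\bibitem{HJ} L.~Hua and H.~Joe. Tail order and intermediate tail dependence of
multivariate copulas. {\it J. Multivariate Anal.}, 102:1454--1471, 2011.

\bibitem{K} O.~Kallenberg. {\it Probabilistic Symmetries and Invariance
Principles}. Springer, 2005.

\bibitem{LT} A.~W. Ledford and J.~A. Tawn. Statistics for near independence in
multivariate extreme values. {\it Biometrika}, 83:169--187, 1996.

\bibitem{LRR} F.~Lindskog, S.~I. Resnick and J.~Roy. Regularly varying measures
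on metric spaces: hidden regular variation and hidden jumps.
{\it Probab. Surveys}, 11:270--314, 2014.

\bibitem{Mai} J.-F. Mai. Canonical spectral representation for exchangeable
max-stable sequences. {\it Extremes}, 23:151--169, 2020.

\bibitem{MaiS} J.-F. Mai. The infinite extendibility problem for exchangeable
real-valued random vectors. {\it Probab. Surveys}, 17:677--753, 2020.

\bibitem{MaR} K.~Maulik and S.~I. Resnick. Characterizations and examples of
hidden regular variation. {\it Extremes}, 7:31--67, 2004.

\bibitem{MR} A.~Mitra and S.~I. Resnick. Hidden regular variation: detection
and estimation. arXiv:1001.5058, 2010.

\bibitem{R02} S.~I. Resnick. Hidden regular variation, second order regular
variation and asymptotic independence. {\it Extremes}, 5:303--336, 2002.

\bibitem{Sh} M.~Shaked. A concept of positive dependence for exchangeable
random variables. {\it Ann. Statist.}, 5:505--515, 1977.

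\end{thebibliography}

\appendix

\section{}\label{appA}

\begin{proof}[Proof of Lemma \ref{glue}]
We join the local approximations along windows whose logarithmic lengths grow
slowly. The endpoints are shifted at random, a familiar averaging device, so
that a given threshold is rarely close to one of them.

{\bf Step 1:} We construct $G$. For fixed $T$, $K_l$ is bounded away from zero
on $[1,T]^l$. Also, uniformly in $s\in[t,tT]$,
$$c_l(s)K_l(\bz/s)=c_l(s)(s/t)^{\alpha_l}K_l(\bz/t)\sim c_l(t)K_l(\bz/t).$$
So the hypothesis provides numbers $s_1\le s_2\le\cdots$ with the following
property. For each $u\ge s_j$ there is a random function $G$ as in the lemma
with
\begin{equation}\label{relative}
\Big|\frac{E\prod_{i=1}^lG(z^i)}{c_l(s)K_l(\bz/s)}-1\Big|\le\frac1j,\qquad
l\le j,\quad s,z^1,\dots,z^l\in[e^u,e^{u+2j+1}].
\end{equation}

Put $u_0=s_1$, $g_0=1$ and $u_{k+1}=u_k+g_k$. Put $g_{k+1}=g_k+1$ if
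$u_{k+1}\ge s_{g_k+1}$, and $g_{k+1}=g_k$ otherwise. Then $u_k\ge s_{g_k}$ and
$g_k\uparrow\infty$. Let $G_k$ satisfy \eqref{relative} with $u=u_k$ and
$j=g_k$. The range in \eqref{relative} then contains $[e^{u_k},e^{u_{k+2}}]$.
Take the $G_k$ independent, let $U$ be uniform on $[0,1]$ and independent of
them, and put $\tau_k=\exp(u_k+Ug_k)$. Then
$[\tau_k,\tau_{k+1}]\subset[e^{u_k},e^{u_{k+2}}]$ and $\tau_{k+1}\ge e\tau_k$.
Define
$$G(z)=\sup_{k\ge0}\,G_k(z\vee\tau_k)1_{[z<\tau_{k+1}]}.$$
This function takes values in $[0,1]$. It is non-increasing and lower
semicontinuous, hence right-continuous. For $z\in[\tau_k,\tau_{k+1})$,
\begin{equation}\label{squeeze}
G_k(z)\le G(z)\le G_k(z)+D_k,\qquad D_k=\sum_{j>k}G_j(\tau_j).
\end{equation}

{\bf Step 2:} We bound the effect of later windows. Fix $l$, and let
$|\cdot|_l$ be the $L^l$ norm conditional on $U$. Constants $C$ are non-random.
For large $k$ and $z\in[\tau_k,\tau_{k+1})$, \eqref{relative} gives
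$|G_k(z)|_l\le(2c_l(z))^{1/l}$. Apply this to each term of $D_k$, use
\eqref{potter}, and sum the geometric series. We get
\begin{equation}\label{later}
|D_k|_l\le C(\tau_{k+1}/z)^{-\alpha_l/(2l)}c_l(z)^{1/l}.
\end{equation}
With \eqref{squeeze}, this yields
\begin{equation}\label{crude}
E[G(z)^l\mid U]\le Cc_l(z)\qquad\text{for all large }z.
\end{equation}
In particular $G(z)\to0$ almost surely as $z\to\infty$. Placing the mass
$1-G(0+)$ at zero, we see that $G$ is a random survival function on
$[0,\infty)$. Let $(Z^i)$ be conditionally iid given $G$.

{\bf Step 3:} We verify \eqref{realize}. Fix $\bx\in(0,\infty)^l$ and
$w>\vee_i|\log x^i|$. Let $\Omega_t$ be the event that
$|\log\tau_k-\log t|>w$ for all $k$. The variable $\log\tau_k$ is uniform on
$[u_k,u_{k+1}]$. For large $t$ at most two of these intervals come within $w$
of $\log t$, and their lengths tend to infinity. So $P(\Omega_t^c)\to0$, and
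\eqref{crude} at $z=tx^{(l)}$ gives
$$E\Big[\prod_iG(tx^i);\,\Omega_t^c\Big]=o(c_l(t)).$$

On $\Omega_t$, the points $t,tx^1,\dots,tx^l$ lie in one window
$[\tau_k,\tau_{k+1})$, and $\tau_{k+1}/t>e^w$. The index $k$ is a function of
$U$ and tends to infinity with $t$, uniformly in $U$. By \eqref{squeeze},
\eqref{later} at $z=t$, and H\"older's inequality,
$$0\le E\Big[\prod_iG(tx^i)-\prod_iG_k(tx^i)\,\Big|\,U\Big]
\le Ce^{-w\alpha_l/(2l)}c_l(t),$$
where $C$ depends on $\bx$ and $l$ but not on $w$. By \eqref{relative} with
$s=t$, $E[\prod_iG_k(tx^i)\mid U]$ equals $c_l(t)K_l(\bx)$ up to a relative
error $1/g_k$. Let $t\to\infty$ and then $w\to\infty$. In view of
\eqref{definetti}, this proves \eqref{realize}.
\end{proof}

\section{}\label{appB}

\begin{proof}[Proof of Theorem \ref{scaling}]
We first attach a scale to each block. Suppose $t_n\to\infty$ and
$\rho_l(t_n)\to\rho_l\in[1,\infty]$ for all $l$. Below, $c_l$ and $r_l$ are
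evaluated at $t_n$. For a block $\sigma$ with smallest element $a$, put
$$q_n^\sigma=\begin{cases}r_a,&\sigma\text{ a segment},\\
(r_{a-1}r_a)^{1/2},&\sigma\text{ a singleton},\end{cases}
\qquad p_n^\sigma=c_a/(q_n^\sigma)^a .$$
Then $r_j/q_n^\sigma\to0$ for $j<a$. If $\sigma$ is finite, then
$r_j/q_n^\sigma\to\infty$ for $j\ge\max\sigma$. Together with the recursion for
$\kappa_l^\sigma$, this gives, for all $l\ge0$,
\begin{equation}\label{scales}
\frac{p_n^\sigma(q_n^\sigma)^l}{c_l}\to
\begin{cases}1/\kappa_l^\sigma,&l\in\sigma,\\0,&l\notin\sigma.\end{cases}
\end{equation}

{\bf Step 1:} We prove necessity. Let $G$ be as in \eqref{definetti}. Since
$c_l(t)\sim EG(t)^l$, condition (1) follows from $G\le1$ and the
Cauchy--Schwarz inequality. Fix a profile and a sequence $t_n$ as above.

Let $\eta_n$ be the conditional law of $Z^1/t_n$ given $G$, restricted to
$(1/T_n,\infty]$, where $T_n\to\infty$. Then
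$E\eta_n^{\otimes l}/c_l\stackrel{v}{\to}\mu_l$ for every $l$. Put
$R_n=\|\eta_n\|$, and $\xi_n=\eta_n/R_n\in B$, with $\xi_n=0$ if $R_n=0$. As in
the proof of Lemma \ref{closed}, and by a diagonal choice, $T_n$ can be taken
to grow so slowly that for each $l\ge0$
\begin{equation}\label{normbound}
ER_n^l\le M_lc_l\qquad\text{for large $n$},
\end{equation}
with constants $M_l<\infty$.

For a segment $\sigma$, define a measure on $(0,\infty)\times B$ by
$$\Pi_n^\sigma=\frac1{p_n^\sigma}P\big[(R_n/q_n^\sigma,\xi_n)\in\cdot\,\big].$$
By \eqref{scales} and \eqref{normbound}, $\int s^l\,\Pi_n^\sigma(ds,d\xi)$ is
bounded in $n$ for $l\in\sigma$. So, along a subsequence,
$\Pi_n^\sigma\stackrel{v}{\to}\Pi^\sigma$ for every segment. Let
$\Lambda_\sigma$ be the image of $\Pi^\sigma$ under $(s,\xi)\mapsto s\xi$, with
any mass at the zero measure removed. For the segment containing $0$ we have
$p_n^\sigma=1$, so $\Lambda_\sigma(\M)\le1$.

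Fix $l\ge1$ and $h\in C_K^+(\D_l)$. The function $H(\xi)=\xi^{\otimes l}(h)$ is
bounded and continuous on $B$, and
\begin{equation}\label{split}
\mu_l(h)=\lim_nc_l^{-1}E[R_n^lH(\xi_n)].
\end{equation}
We split this expectation according to the size of $R_n$. Let $\sigma$ be the
segment containing $l-1$ and $l$, and $\sigma'$ the segment containing $l$ and
$l+1$. Write $q_n,q_n'$ for their scales. Both $r_{l-1}/q_n$ and $r_l/q_n'$
have finite positive limits. So for $v>1$ and large $n$, \eqref{normbound}
gives
\begin{equation}\label{outer}
E\big[R_n^l;\,R_n\notin[q_n/v,vq_n']\big]
\le\frac{q_nM_{l-1}c_{l-1}}{v}+\frac{M_{l+1}c_{l+1}}{vq_n'}\le\frac{Cc_l}{v}.
\end{equation}
Use only values of $v$ for which neither $\Pi^\sigma$ nor $\Pi^{\sigma'}$
charges $\{s=v^{\pm1}\}$. By \eqref{scales},
\begin{equation}\label{inner}
c_l^{-1}E\big[R_n^lH(\xi_n);\,q_n/v\le R_n\le vq_n\big]\to
\frac1{\kappa_l^\sigma}\int_{1/v\le s\le v}s^lH(\xi)\,d\Pi^\sigma .
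\end{equation}
As $v\to\infty$, the right side increases to
$(\kappa_l^\sigma)^{-1}\int\eta^{\otimes l}(h)\,d\Lambda_\sigma$. If $l$ is not
a corner, then $\sigma'=\sigma$, and \eqref{split}--\eqref{inner} prove
\eqref{moment}.

If $l$ is a corner, then $q_n'/q_n\to\infty$, and \eqref{inner} also holds for
$\sigma'$. The part of \eqref{split} not yet accounted for is
$\lambda_{v,n}(H)$, where
$$\lambda_{v,n}=c_l^{-1}E\big[R_n^l;\,vq_n<R_n<q_n'/v,\ \xi_n\in\cdot\,\big]$$
is a measure on $B$ of mass at most $M_l$. Let $\lambda_v$ be a weak limit
point of $\lambda_{v,n}$ as $n\to\infty$, and let $\Lambda_{\{l\}}$ be a weak
limit point of $\lambda_v$ as $v\to\infty$. These choices do not depend on $h$.
Passing to the two limits in turn proves \eqref{moment} at the corner.

{\bf Step 2:} We prove sufficiency by checking the hypothesis of Lemma
\ref{glue}. Suppose that, for some $L,T,\eps$, no $G$ satisfies \eqref{local}
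at the points of a sequence $t_n\to\infty$. Pass to a subsequence along which
every $\rho_l(t_n)$ and every $r_l(t_n)$ converges, and take the measures
$\Lambda_\sigma$ of the resulting profile. Only finitely many blocks meet
$\{1,\dots,L\}$, and we use only these.

Let $\eps'\in(0,1)$. By \eqref{moment},
$\int\bar\eta(1/T)^l\,d\Lambda_\sigma<\infty$ for $l\in\sigma$, $l\ge1$. So for
large $v$, the set $A=\{\eta:1/v\le\bar\eta(1/T)\le v\}$ satisfies
$$\Lambda_\sigma(A)<\infty,\qquad
\int_{A^c}\bar\eta(1/T)^l\,d\Lambda_\sigma\le\eps'
\quad(l\in\sigma,\ 1\le l\le L)$$
for each of our blocks. Select the block $\sigma$ with probability
$(1-\eps')p_n^\sigma\Lambda_\sigma(A)$, draw $\eta$ from $\Lambda_\sigma$
conditioned on $A$, and put
\begin{equation}\label{defG}
G(t_ny)=q_n^\sigma\,\bar\eta(y\vee T^{-1}).
\end{equation}
With the remaining probability put $G=0$. The selection probabilities sum to
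less than one for large $n$. Indeed, the segment containing $0$ has
$p_n^\sigma\Lambda_\sigma(A)\le1$, and for the other blocks $p_n^\sigma\to0$ by
\eqref{scales} with $l=0$.

We must also check that $G\le1$. This is clear for large $n$ when
$q_n^\sigma\to0$. That holds for every finite block, because
$r_{\max\sigma}/q_n^\sigma\to\infty$ and $r_{\max\sigma}$ is bounded. The only
other case is a segment $\sigma=\{a,a+1,\dots\}$ with $q_n^\sigma\to q\in(0,1]$.
Here $a\ge1$, since $r_0=c_1\to0$. For $l\ge a$, $r_l(t_n)$ has a limit in
$[q,1]$, so $r_l(\cdot)$ has index zero. Thus $\alpha_l=\alpha_a$, and
$\kappa_l^\sigma q^l=q^a\lim_nc_l/c_a\le1$. By \eqref{moment},
$$\int\big(q\,\bar\eta(1/T)\big)^l\,d\Lambda_\sigma\le T^{\alpha_a}
\qquad\text{for all }l\ge a .$$
Hence $q\,\bar\eta(1/T)\le1$ almost everywhere. For this block we use $q$ in
place of $q_n^\sigma$ in \eqref{defG}, keeping $p_n^\sigma$. Then $G\le1$, and
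\eqref{scales} is unaffected.

Finally, for $1\le l\le L$ and $\bx\in[1/T,T]^l$,
$$\frac{E\prod_iG(t_nx^i)}{c_l}=(1-\eps')\sum_\sigma
\frac{p_n^\sigma(q_n^\sigma)^l}{c_l}\int_A\bar\eta^{\otimes l}(\bx)\,
d\Lambda_\sigma .$$
Each integral is at most $v^l\Lambda_\sigma(A)$. By \eqref{scales} and
\eqref{moment}, the right side converges uniformly in $\bx$ to a function
within $(3+T^{\alpha_l})\eps'$ of $K_l$. For small $\eps'$ and large $n$,
\eqref{local} therefore holds at $t_n$. This contradiction completes the proof.
\end{proof}

\end{document}
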